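# A Short Proof of the Regret Bound for Interactive Recommendations in Markets with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that recommends items of limited capacity has to learn what its users like while deciding who receives what. Erginbas, Phade and Ramchandran showed that an optimistic least squares algorithm does this with regret $\widetilde{\mathcal O}(\sqrt{NM(N+M)RT})$ for $N$ users, $M$ items, $T$ rounds and a mean reward matrix of rank $R$. They derived this rate from a bound for arbitrary structure sets. We give a short, self-contained proof of both results, with the same constants in the general bound and half the failure probability. The usual argument proves concentration on a finite net, then extends it with a discretization estimate and a second high-probability event. We use a one-line differential inequality to make a single supermartingale control the whole structure set, so the extension step disappears. The proof also justifies a smaller confidence radius.

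## 1 Introduction

Restaurants have a limited number of tables, and libraries have a limited number of copies of each book. A recommendation in such a market is also an allocation, so the choices made for different users are coupled. Erginbas, Phade and Ramchandran [1] model this as a combinatorial bandit whose mean rewards lie in a known structure set. Their main theorem bounds the regret of an optimistic algorithm through the covering number of that set. Its low-rank case is the guarantee for their algorithm LR-COMB. This paper gives a simpler proof of these guarantees.

**Main Challenges:** The hard step is to show that the confidence sets contain the true matrix at all times. The least squares estimate depends on the noise, so concentration must hold uniformly over the structure set. The proof in [1] uses the method of Russo and Van Roy [2], which has four stages:

1. Prove a deviation bound for one matrix.
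2. Take a union bound over a net.
3. Estimate how much the loss and the empirical norm change when a matrix is rounded to the net.
4. Control this random error by bounding every noise variable, with another union bound over arms and rounds.

Together with a log-determinant argument for the regret and a construction of nets for singular vectors, the analysis in [1] takes thirteen lemmas.

**A Single Supermartingale:** For a $1$-sub-Gaussian variable $z$, the function $f(\lambda)=e^{\lambda z-\lambda^2/2}$ has expectation at most one and satisfies
$$f'(\lambda)\le f(\lambda+1).$$
Its *maximum* over an interval of length $\ell$ therefore has expectation at most $1+\ell$. We build a supermartingale from these maxima. It controls the error of the least squares estimate itself, wherever in the structure set that estimate falls. There is no rounding error to bound, and no need to bound the noise.

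**Our contributions:**

- We prove the confidence guarantee with one application of Ville's inequality. The radius is smaller than in [1], and the failure probability is $\delta$ instead of $2\delta$.
- We deduce both regret theorems of [1] using only the Cauchy–Schwarz inequality, a harmonic sum and a coordinate grid.
- We make explicit how the low-rank rate depends on the initial estimate, and show that weaker regularization turns this dependence into an additive cost.

**Related work:**

- **Least Squares Confidence Sets:** The closest arguments are [1], [2] and the refinement of [2] by Ayoub et al. [3]. All three use the rounding scheme above, and its discretization term also appears in the follow-up paper [4]. We share with these works the standard first step of comparing the loss of the estimate with the loss of the truth.

- **Bracketing and Mixtures:** Dominating a cell of likelihoods by an upper envelope is the classical idea of bracketing [5], used for adaptively collected data in [6]. Averaging supermartingales before applying Ville's inequality [7] is the method of mixtures [8], [9]. We borrow both ideas. For Gaussian noise, the mass of the envelope is a Shtarkov integral, or Wills functional [10], [11], and equals $1+\ell/\sqrt{2\pi}$ for an interval. Our noise has no specified density. What we add is the inequality above, which bounds the envelope from the sub-Gaussian condition alone, and its use in place of the discretization step.

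- **Linear and Low-Rank Bandits:** The passage from confidence sets to regret is the usual optimism argument [12], [13]. Here the design matrix is diagonal, so the familiar count of pulls per arm replaces the determinants. The low-rank cover in [1] is adapted from Candès and Plan [14]. We use the folklore device of gridding the factors, which changes only the argument of a logarithm.

## 2 Problem setting

Matrices are bold, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$ are the Frobenius inner product and norm, and $[K]=\{1,\dots,K\}$. A random variable $\epsilon$ is $\eta$-sub-Gaussian if $\mathbb E e^{\lambda\epsilon}\le e^{\lambda^2\eta^2/2}$ for all real $\lambda$. The model is that of [1].

### 2.1 Optimal allocations

Giving item $i\in[M]$ to user $u\in[N]$ yields an unknown mean reward $\theta^*_{ui}$. These means form the matrix $\mathbf\Theta^*$. In round $t$, user demands $\mathbf d_t$ and item capacities $\mathbf c_t$ determine the feasible allocations
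$$\mathcal X_t=\{\mathbf X\in\{0,1\}^{N\times M}:\ \mathbf X\mathbf 1\le\mathbf d_t,\ \mathbf X^{\mathrm T}\mathbf 1\le\mathbf c_t\}.$$
An optimal allocation $\mathbf X_t^*$ maximizes $\langle\mathbf X,\mathbf\Theta^*\rangle$ over $\mathcal X_t$. Our upper bounds hold for arbitrary nonempty sets $\mathcal X_t\subseteq\{0,1\}^{N\times M}$.

### 2.2 Problem formulation

Using the feedback from earlier rounds, a policy $\pi$ picks $\mathbf X_t\in\mathcal X_t$. It then sees a reward $R_{t,u,i}$ for each pair in the support $\mathcal A_t$ of $\mathbf X_t$. Its regret is
$$\mathcal R(T,\pi)=\sum_{t=1}^T\langle\mathbf X_t^*-\mathbf X_t,\mathbf\Theta^*\rangle .$$

We write $\sum_{<t}$ and $\prod_{<t}$ for sums and products over the observations made before round $t$, that is, over triples $(\tau,u,i)$ with $\tau<t$ and $(u,i)\in\mathcal A_\tau$. There are at most $tNM$ such triples, and $n_{t,u,i}$ counts those that involve the pair $(u,i)$.

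## 3 Methodology

We keep the assumptions and the algorithm of [1].

**Assumption 1.** The noise variables $\epsilon_{t,u,i}=R_{t,u,i}-\theta^*_{ui}$ are independent and $\eta$-sub-Gaussian, and every $\theta^*_{ui}$ lies in $[0,B]$.

**Assumption 2.** The provider knows a set $\mathcal L\subseteq\mathbb R^{N\times M}$ that contains $\mathbf\Theta^*$.

The provider also has an initial estimate $\overline{\mathbf\Theta}$ with $\|\overline{\mathbf\Theta}-\mathbf\Theta^*\|_{\mathrm F}\le G$. For $\gamma>0$, define the empirical norm by
$$\|\mathbf\Delta\|_{2,E_t}^2=\sum_{u,i}(n_{t,u,i}+\gamma)\Delta_{ui}^2=\sum_{<t}\Delta_{ui}^2+\gamma\|\mathbf\Delta\|_{\mathrm F}^2 .$$

> **Algorithm 1** (Structured combinatorial bandit [1]). Given $\gamma$ and a sequence $(\beta_t)$, do the following for $t=1,\dots,T$.
>
> 1. Let $\widehat{\mathbf\Theta}_t$ minimize $\sum_{<t}(\theta_{ui}-R_{\tau,u,i})^2+\gamma\|\mathbf\Theta-\overline{\mathbf\Theta}\|_{\mathrm F}^2$ over $\mathbf\Theta\in\mathcal L$.
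> 2. Set $\mathcal C_t=\{\mathbf\Theta\in\mathcal L:\|\mathbf\Theta-\widehat{\mathbf\Theta}_t\|_{2,E_t}^2\le\beta_t\}$.
> 3. Let $(\mathbf X_t,\widetilde{\mathbf\Theta}_t)$ maximize $\langle\mathbf X,\mathbf\Theta\rangle$ over $\mathcal X_t\times\mathcal C_t$, and play $\mathbf X_t$.

As in [1], the optima are taken to exist, with ties broken measurably.

Fix $\alpha>0$, and let $\mathcal N=\mathcal N(\mathcal L,\alpha,\|\cdot\|_{\mathrm F})$ be the least number of Frobenius balls of radius $\alpha$ that cover $\mathcal L$. The proofs work whether or not the centers are required to lie in $\mathcal L$. We assume $\mathcal N<\infty$, since the bounds are otherwise vacuous.

The confidence parameter used in [1] is
$$\beta_t^*=8\eta^2\log(\mathcal N/\delta)+2\alpha tNM\Big[8B+\sqrt{8\eta^2\log(4NMt^2/\delta)}\Big]+4\gamma G^2 .$$
Our proof needs only
$$\beta_t^\circ=8\eta^2\log(\mathcal N/\delta)+8\eta\,\alpha tNM+4\gamma G^2 .$$
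Both sequences are nondecreasing. If $\delta\le1/2$, then $\log(4NMt^2/\delta)\ge\log 8>2$, and so $\beta_t^*\ge\beta_t^\circ$.

**Lemma 1.** *Under Assumptions 1 and 2, let $\delta\in(0,1)$ and $\alpha,\gamma>0$. For any policy, with probability at least $1-\delta$,*
$$\|\widehat{\mathbf\Theta}_t-\mathbf\Theta^*\|_{2,E_t}^2\le\beta_t^\circ\qquad\text{for all }t\ge1 .$$

The lemma is proved in Appendix A. It gives the general regret bound, proved in Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, let $\delta\in(0,1)$, $\alpha>0$ and $\gamma\ge1$. Run Algorithm 1 with any nondecreasing sequence $\beta_t\ge\beta_t^\circ$. With probability at least $1-\delta$,*
$$\mathcal R(T,\pi)\le\sqrt{8NM\beta_T\,T\log(1+T/\gamma)} .$$

Theorem 1 of [1] asserts this bound for $\beta_t=\beta_t^*$ with probability $1-2\delta$. That statement is a special case of ours for $\delta\le1/2$, and is vacuous for larger $\delta$.

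### 3.1 Low-rank combinatorial bandits (LR-COMB)

LR-COMB is Algorithm 1 with the structure set
$$\mathcal L=\{\mathbf\Theta\in[0,B]^{N\times M}:\operatorname{rank}\mathbf\Theta\le R\},\tag{1}$$
where $B>0$ and $R\ge1$. Below, $\widetilde{\mathcal O}$ hides logarithmic factors in $N,M,R,T$ and constants that depend only on $\eta$ and $B$.

**Theorem 2 (Regret of LR-COMB).** *Under Assumptions 1 and 2 with $\mathcal L$ as in (1), take $\alpha=\delta=1/(2NMT)$ and either $\beta_t=\beta_t^*$ or $\beta_t=\beta_t^\circ$. Each of the following bounds holds with probability at least $1-\delta$, and also in expectation.*

*(i) If $\gamma=1$, then*
$$\mathcal R(T,\pi)=\widetilde{\mathcal O}\Big(\sqrt{NM\big((N+M)R+G^2\big)T}\Big).$$
*In particular, the regret is $\widetilde{\mathcal O}\big(\sqrt{NM(N+M)RT}\big)$ whenever $G^2=\widetilde{\mathcal O}((N+M)R)$.*

*(ii) If $\gamma=1/(1+G^2)$, then for every $G$,*
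$$\mathcal R(T,\pi)\le BNM+\widetilde{\mathcal O}\Big(\sqrt{NM(N+M)RT}\Big).$$

The proof is in Appendix C. Part (i) contains Theorem 2 of [1], whose proof takes $\gamma=1$ and treats $G$ as a constant.

**Remark 1.** Some cost for a poor initial estimate is unavoidable. Let $M$ be even, let all demands be $M/2$ and all capacities $N$, and set $\overline{\mathbf\Theta}=\mathbf 0$ and $G=B\sqrt{NM}$. Let a uniformly random half of the items have mean $B$ for every user, and let the rest have mean $0$. This matrix has rank one. In the first round the optimum earns $BNM/2$, while any policy earns at most $BNM/4$ on average. So the additive term in (ii) has the right order.

## 4 Conclusion and future directions

Taking the maximum over each cell of a cover inside the supermartingale removes the discretization step from the analysis of [1]. What remains of the regret proof is elementary counting. As in [1], the guarantees concern exact solutions of the optimization problems in Algorithm 1. Extending them to the alternating minimization used in practice would require a separate argument.

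## Appendix A. Proofs for Confidence Sets

### A.1 Exponential inequalities

Ville's inequality [7] states that a nonnegative supermartingale $(W_t)_{t\ge1}$ with $W_1=1$ ever reaches $1/\delta$ with probability at most $\delta$. Indeed, if $\sigma$ is the first time at which $W_t\ge1/\delta$, then $\mathbb P(\sigma\le t)\le\delta\,\mathbb E W_{\sigma\wedge t}\le\delta$ for every $t$.

**Lemma 2.** *Let $z$ be $1$-sub-Gaussian and let $f(\lambda)=e^{\lambda z-\lambda^2/2}$. For any real $a\le b$,*
$$\mathbb E\max_{a\le\lambda\le b}f(\lambda)\le1+(b-a).$$

*Proof.* Since $x\le e^{x-1}\le e^{x-1/2}$ for all real $x$,
$$f'(\lambda)=(z-\lambda)f(\lambda)\le e^{z-\lambda-1/2}f(\lambda)=f(\lambda+1).$$
As $f$ is positive, it follows that $\max_{[a,b]}f\le f(a)+\int_a^bf(\lambda+1)\,d\lambda$. Take expectations, and use $\mathbb Ef(\lambda)\le1$ for each $\lambda$. ∎

### A.2 Proof of Lemma 1

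Put $\mathbf\Delta=\widehat{\mathbf\Theta}_t-\mathbf\Theta^*$. The least squares objective is no larger at $\widehat{\mathbf\Theta}_t$ than at $\mathbf\Theta^*$, so
$$\gamma\|\widehat{\mathbf\Theta}_t-\overline{\mathbf\Theta}\|_{\mathrm F}^2\le\gamma G^2+\sum_{<t}\big(2\epsilon_{\tau,u,i}\Delta_{ui}-\Delta_{ui}^2\big).$$
Together with $\|\mathbf\Delta\|_{\mathrm F}^2\le2\|\widehat{\mathbf\Theta}_t-\overline{\mathbf\Theta}\|_{\mathrm F}^2+2G^2$, this gives
$$\|\mathbf\Delta\|_{2,E_t}^2\le4\gamma G^2+\sum_{<t}\big(4\epsilon_{\tau,u,i}\Delta_{ui}-\Delta_{ui}^2\big).\tag{2}$$
If $\eta=0$, the noise vanishes and we are done. Assume $\eta>0$.

Let $\mathcal V$ be the set of centers of a fixed $\alpha$-cover of $\mathcal L$ of size $\mathcal N$. For $\mathbf V\in\mathcal V$, define
$$F^{\mathbf V}_{\tau,u,i}=\max_{h:\ |\theta^*_{ui}+h-v_{ui}|\le\alpha}\ \exp\Big(\frac{4\epsilon_{\tau,u,i}\,h-h^2}{8\eta^2}\Big).$$
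With $z=\epsilon_{\tau,u,i}/\eta$ and $\lambda=h/(2\eta)$, the exponent is $\lambda z-\lambda^2/2$, and $\lambda$ ranges over a fixed interval of length $\alpha/\eta$. Lemma 2 therefore gives $\mathbb EF^{\mathbf V}_{\tau,u,i}\le1+\alpha/\eta\le e^{\alpha/\eta}$.

The set $\mathcal A_\tau$ is determined by the past. The noise variables of round $\tau$ are independent of the past and of one another. Hence
$$W_t=\frac1{\mathcal N}\sum_{\mathbf V\in\mathcal V}\ \prod_{<t}\Big(e^{-\alpha/\eta}F^{\mathbf V}_{\tau,u,i}\Big)$$
is a nonnegative supermartingale with $W_1=1$. By Ville's inequality, with probability at least $1-\delta$ we have $W_t<1/\delta$ for all $t$.

On this event, fix any $t$. Some $\mathbf V\in\mathcal V$ is within $\alpha$ of $\widehat{\mathbf\Theta}_t$ in Frobenius norm, and hence in every entry. So $h=\Delta_{ui}$ is admissible in the maximum that defines $F^{\mathbf V}_{\tau,u,i}$, and
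$$\exp\Big(\sum_{<t}\frac{4\epsilon_{\tau,u,i}\Delta_{ui}-\Delta_{ui}^2}{8\eta^2}\Big)\le\prod_{<t}F^{\mathbf V}_{\tau,u,i}\le\mathcal Ne^{\alpha tNM/\eta}\,W_t\le\frac{\mathcal N}{\delta}\,e^{\alpha tNM/\eta}.$$
Taking logarithms and substituting into (2) gives $\|\mathbf\Delta\|_{2,E_t}^2\le\beta_t^\circ$. ∎

## Appendix B. Proofs for Regret Bounds

*Proof of Theorem 1.* Work on the event of Lemma 1, on which $\mathbf\Theta^*\in\mathcal C_t$ for all $t$. Let $\mathbf D_t=\widetilde{\mathbf\Theta}_t-\mathbf\Theta^*$. Step 3 of the algorithm gives $\langle\mathbf X_t^*,\mathbf\Theta^*\rangle\le\langle\mathbf X_t,\widetilde{\mathbf\Theta}_t\rangle$. Both $\widetilde{\mathbf\Theta}_t$ and $\mathbf\Theta^*$ lie in $\mathcal C_t$, so $\|\mathbf D_t\|_{2,E_t}^2\le4\beta_t$. Summing over rounds,
$$\mathcal R(T,\pi)\le\sum_{t=1}^T\sum_{(u,i)\in\mathcal A_t}D_{t,u,i},\qquad\quad\sum_{t=1}^T\sum_{(u,i)\in\mathcal A_t}(n_{t,u,i}+\gamma)D_{t,u,i}^2\le4\beta_TT.\tag{3}$$

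Over the rounds in which a given pair is played, its counter takes the values $0,1,2,\dots$ in turn. The Cauchy–Schwarz inequality thus yields
$$\mathcal R(T,\pi)^2\le4\beta_TT\sum_{t=1}^T\sum_{(u,i)\in\mathcal A_t}\frac1{n_{t,u,i}+\gamma}\le4\beta_TT\cdot NM\sum_{k=0}^{T-1}\frac1{k+\gamma}.$$
For $x\ge1$ we have $\frac1x\le\frac2{x+1}\le2\log\frac{x+1}{x}$. Applying this with $x=k+\gamma$ and telescoping bounds the last sum by $2\log(1+T/\gamma)$. ∎

## Appendix C. Proofs for Low-Rank Allocations

**Lemma 3.** *The set (1) satisfies $\log\mathcal N\le(N+M)R\log K$, where $K=\lceil4BRN\sqrt M/\alpha\rceil$.*

*Proof.* Write each $\mathbf\Theta\in\mathcal L$ as $\mathbf P\mathbf Q^{\mathrm T}$. Here the $R$ columns of $\mathbf P$ are an orthonormal basis of the column space of $\mathbf\Theta$, padded with zero columns, and $\mathbf Q=\mathbf\Theta^{\mathrm T}\mathbf P$. The entries of $\mathbf P$ lie in $[-1,1]$, and those of $\mathbf Q$ lie in $[-B\sqrt N,B\sqrt N]$.

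Cut each of these two ranges into $K$ equal intervals. Group the matrices according to the intervals that contain their $(N+M)R$ factor entries. There are at most $K^{(N+M)R}$ groups. For two matrices in one group, corresponding products of factor entries satisfy
$$|pq-p'q'|\le|p-p'|\,|q|+|p'|\,|q-q'|\le4B\sqrt N/K .$$
The two matrices are therefore within Frobenius distance $\sqrt{NM}\cdot R\cdot4B\sqrt N/K\le\alpha$. One matrix from each nonempty group gives an $\alpha$-cover. ∎

*Proof of Theorem 2.* Since $2\alpha TNM=1$, Lemma 3 gives
$$\beta_T^\circ\le\beta_T^*=\widetilde{\mathcal O}\big((N+M)R\big)+4\gamma G^2 .$$
Part (i) now follows from Theorem 1.

For part (ii), we have $4\gamma G^2\le4$, and (3) holds for every $\gamma>0$. At most $NM$ terms of the first sum in (3) have $n_{t,u,i}=0$. Each of them is at most $B$, because $\mathcal L\subseteq[0,B]^{N\times M}$. Applying Cauchy–Schwarz to the remaining terms as before, with $\sum_{k=1}^{T-1}1/k\le1+\log T$, gives
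$$\mathcal R(T,\pi)\le BNM+\sqrt{4NM\beta_TT(1+\log T)} .$$

Finally, the regret never exceeds $BNMT$. In both parts, the failure event therefore adds at most $\delta BNMT=B/2$ to the expected regret. ∎
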